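\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{df}[tm]{Definition}
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\cc}{\mathbf c}
\newcommand{\Om}{\mathbf\Omega}
\renewcommand{\P}{\mathbf{Pr}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Rem}{\mathcal R}
\newcommand{\one}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\title{McDiarmid-Type Inequalities for Rare Graph-Dependent Variables and Sample Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
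Sums of graph-dependent random variables concentrate at a rate set by the fractional chromatic number of the dependency graph. For general Lipschitz functions, the known rate is set by the forest complexity, which can be quadratic in the number of variables even at degree three. We ask whether this loss persists when the variables describe rare events, that is, when each differs from a default value with probability at most $p$. We prove that it does not. There is an absolute constant $K$ such that, on every graph of maximum degree $\Delta$, Janson's inequality for sums holds for all Lipschitz functions once $p\le(\Delta+1)^{-K}$. Nothing is assumed about conditional probabilities or about how the variables are generated. The condition of the Lov\'asz local lemma is not enough: at $p=O(\Delta^{-2})$, a Lipschitz function can have fluctuations of linear size. We also show that for $p\le(\Delta+1)^{-4}/500$, with fixed degree and alphabet size, the joint distribution can be learned in total variation from polynomially many samples.
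\end{abstract}

\section{Introduction}

Concentration inequalities are what allow a learner to trust a quantity computed from a single sample. For independent data, McDiarmid's inequality~\cite{mcd} covers every statistic that is insensitive to each individual observation. Data collected over a region or a network are seldom independent, so it matters how much of this guarantee survives dependence.

One line of research quantifies the dependence, through mixing coefficients~\cite{kr} or Dobrushin's matrix~\cite{kulske}. Another assumes that the data are generated from independent variables. For example, Chazottes, Gallo and Takahashi~\cite{cgt} prove Gaussian concentration for finitary codings of i.i.d.\ fields whose coding volume has a finite second moment. Finitely dependent stationary fields on $\mathbb Z^D$ are finitary codings~\cite{spinka}, but that result does not supply the required moment. A dependency graph asks for much less information. It only records which groups of variables are independent.

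In this model, Janson~\cite{janson} proved a Hoeffding-type bound for sums that loses only the fractional chromatic number. The bound extends to functions that decompose along independent sets~\cite{usunier} or induced forests~\cite{zhang22}. Zhang, Liu, Wang and Wang~\cite{zlww} treated arbitrary Lipschitz functions by merging vertices until the graph becomes a forest. The cost is the forest complexity $\Lambda(G)$; see~\cite{survey} for a survey. For an expander on $n$ vertices $\Lambda(G)$ has order $n^2$, and no concentration follows. Zhang~\cite[Section 4]{zhang22} notes that it is unclear how to adapt the method to general graphs without decomposability.

These bounds ignore the marginal distributions. Yet the classical uses of dependency graphs, beginning with the Lov\'asz local lemma~\cite{el}, concern \emph{rare} events. Many data sets are of this kind too: most nodes of a network do not fail, and most cells of a map contain no case of a disease. Can rarity take the place of a forest-like graph?

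Existing results on rare events do not decide this. Domination by product measures~\cite{lss} bounds monotone statistics from one side and says nothing about fluctuations around the mean. Work on sampling and concentration in the local lemma regime~\cite{moitra,ly} concerns a product measure conditioned on local constraints, which is a Markov random field. A graph-dependent vector need not be Markov, and its conditional probabilities can be $0$ or $1$ however rare the events are.

In this paper, we answer the question positively. If each variable is nonzero with probability at most $(\Delta+1)^{-K}$, then every Lipschitz function satisfies Janson's bound, whatever the graph of maximum degree $\Delta$. To our knowledge, this is the first McDiarmid-type inequality with the independent-case dependence on $n$ that holds on all bounded-degree dependency graphs under a hypothesis on single marginals. We also show that the exponent $K$ cannot be $2$ or less. Our value of $K$ is very large, and the best exponent remains open. A component of the proof works at exponent $4$ and yields a polynomial sample complexity bound for learning the joint distribution.

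Section 2 fixes notation and recalls the earlier inequalities. Section 3 presents the concentration theorem, the counterexample and some illustrations. Section 4 turns to learning, and Section 5 lists open problems. Complete proofs are in the appendices.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$ and $\Om=\prod_{i\in[n]}\Omega_i$, where each $\Omega_i$ is a Polish space with a distinguished point $0$. The random vector $\X=(X_1,\dots,X_n)$ takes values in $\Om$, and $\X_A=(X_i)_{i\in A}$. All functions are Borel measurable. The integer $\Delta\ge1$ is an upper bound on the degrees of the graph $G$. Two vertex sets are \emph{non-adjacent} if they are disjoint and no edge joins them.

\begin{df}[$\cc$-Lipschitz]
For $\cc\in\R_+^n$, we call $f:\Om\to\R$ $\cc$-Lipschitz if $|f(x)-f(x')|\le\sum_i c_i\one{x_i\ne x_i'}$ for all $x,x'\in\Om$.
\end{df}

\begin{df}[Dependency Graphs]
A graph $G$ on $[n]$ is a dependency graph of $\X$ if $\X_I$ and $\X_J$ are independent for all non-adjacent $I,J\subseteq[n]$.
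\end{df}

The fractional chromatic number $\chi^*(G)\le\Delta+1$ is the least total weight of a family of weighted independent sets that covers each vertex with weight exactly one. If $G$ is a dependency graph of $\X$ and $f(\X)=\sum_iX_i$, with $X_i$ in an interval of length $c_i$, Janson's inequality~\cite{janson} reads
\begin{equation}\label{eq:janson}
\P(f(\X)-\E f(\X)\ge t)\le\exp\left(-\frac{2t^2}{\chi^*(G)\|\cc\|_2^2}\right).
\end{equation}
For a general $\cc$-Lipschitz function, the inequality of~\cite{zlww} is
\begin{equation}\label{eq:forest}
\P(f(\X)-\E f(\X)\ge t)\le\exp\left(-\frac{2t^2}{\Lambda(G)\|\cc\|_\infty^2}\right).
\end{equation}
To define $\Lambda(G)$, partition $[n]$ into parts $V_a$ indexed by the nodes of a forest, so that each edge of $G$ lies within a part or joins adjacent parts. Add up $(|V_a|+|V_b|)^2$ over the edges $ab$ of the forest and $\min_a|V_a|^2$ over its trees. Then $\Lambda(G)$ is the smallest possible total.

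\section{McDiarmid Concentration for Rare Graph-dependent Random Variables}

This section contains our main result. We first state the inequality, then show that its hypothesis cannot be weakened to that of the local lemma, and finally compare it with \eqref{eq:forest} on examples.

\begin{df}[Rare Variables]
The vector $\X$, or its law, is $p$-rare if $\P(X_i\ne0)\le p$ for every $i\in[n]$.
\end{df}

Indicators of events of probability at most $p$ are the basic example. In general, a nonzero variable may carry an arbitrary mark.

\subsection{McDiarmid Concentration under a Polynomial Condition}

\begin{tm}\label{tm:main}
There is an absolute constant $K$ with the following property. Let $\X$ be $p$-rare and have a dependency graph $G$ of maximum degree at most $\Delta$, where $0<p\le(\Delta+1)^{-K}$. Then for every $\cc$-Lipschitz $f$ and every $t>0$,
\[
\P(f(\X)-\E f(\X)\ge t)\le\exp\left(-\frac{t^2\ln(1/p)}{36\,\chi^*(G)\|\cc\|_2^2}\right).
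\]
In particular, \eqref{eq:janson} holds for all $\cc$-Lipschitz functions.
\end{tm}

The tail bound is optimal up to the constant $36$. Let $G$ be a disjoint union of cliques of size $\Delta+1$, and give all vertices of a clique the same Bernoulli$(p)$ value. The sum then exceeds its mean by $(1-p)n$ with probability $p^{n/(\Delta+1)}$. We have made no attempt to optimize $K$, and the proof gives about $10^{10}$.

The proof compares the law $\mu$ of $\X$ with its tilt $\nu\propto e^{f}\mu$ when $\cc$ is small. Under $\nu$, a small set of variables is almost independent of its non-neighbors and has almost the same law as under $\mu$. We show that, for rare variables, these relations nearly determine the conditional law of a variable given any other variables, \emph{including its neighbors}. It follows that the Hellinger affinity of $\mu$ and $\nu$ is at least $\exp(-O(\|\cc\|_2^2))$, which bounds the moment generating function.

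To compare conditional laws, we apply inclusion--exclusion to two independent copies at once. The main terms cancel when the copies are exchanged on a cluster. The remaining terms are divided by conditional probabilities that can be arbitrarily small, so at first we control only a moment of order $1/2$. To obtain higher moments we surround the vertex by many spheres. One sphere free of small denominators suffices, and different spheres behave almost independently. The details are in Subsections~\ref{sec:exp}--\ref{sec:main}.

Several ingredients are adapted from other settings. Counting spread-out sets of bad events goes back to Alon~\cite{alon}, and exchanging two copies on a cluster to van den Berg~\cite{vdb}. Fractional moments and independent annuli are standard remedies for small denominators in localization theory~\cite{am,fs}. The induction on the affinity imitates the proof of the local lemma~\cite{el}, and the final halving argument follows Aida and Stroock~\cite{as}.

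\subsection{Failure of Concentration under the Local Lemma Condition}

The local lemma needs only $ep(\Delta+1)\le1$. Concentration requires a smaller order of $p$.

\begin{tm}\label{tm:lower}
There is an absolute constant $C$ such that, for every $\Delta\ge C$ and infinitely many $n$, there are a $(C/\Delta^2)$-rare vector $\X$ with a dependency graph of maximum degree at most $\Delta$ and a $(1,\dots,1)$-Lipschitz function $f$ satisfying
\[
\P\left(f(\X)-\E f(\X)\ge\frac{n}{C\Delta^3}\right)\ge\frac13.
\]
\end{tm}

The construction hides one random bit on an expander by additive secret sharing~\cite{isn}, in such a way that every large connected set can recover it. Each vertex is then replaced by about $\Delta^2$ cliques, of which only a few are active. The proof is in Subsection~\ref{sec:lower}. Together, the two theorems show that the level of rarity at which McDiarmid concentration sets in is polynomial in $1/\Delta$, with exponent at least $2$.

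\subsection{Illustrations and Examples}

In the first two examples, $f$ has all Lipschitz coefficients equal to one and $p$ is a sufficiently small constant.

\begin{ex}[$G$ is a grid]
For the square grid, the estimate $\Lambda(G)=O(n^{3/2})$ in~\cite{zlww} gives fluctuations $O(n^{3/4})$. Since $\chi^*(G)=2$, Theorem~\ref{tm:main} gives $O(\sqrt n)$. The same holds for grids of any fixed dimension.
\end{ex}

\begin{ex}[$G$ is an expander]\label{ex:exp}
There are $\alpha>0$ and arbitrarily large cubic graphs in which deleting any $\alpha n$ or fewer vertices leaves a component with more than $n/2$ vertices. Any family of cubic expanders~\cite{hlw} will do. Indeed, if no such component is left and $\alpha\le1/4$, some union of components has between $n/4$ and $n/2$ vertices and at most $3\alpha n$ outgoing edges.

Every partition indexed by a forest has a part whose deletion leaves components of size at most $n/2$. Hence $\Lambda(G)\ge\alpha^2n^2$, and \eqref{eq:forest} allows fluctuations of order $n$. Theorem~\ref{tm:main} again gives $O(\sqrt n)$.
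\end{ex}

\begin{ex}[Point processes]
Consider a marked point process on $\R^D$ whose restrictions to sets at distance at least one are independent. It need not be stationary or built from a Poisson process. Let $X_i$ be its restriction to the $i$-th of $n$ unit lattice cubes, with $0$ the empty configuration. Joining cubes that touch gives a dependency graph with $\Delta+1=3^D$ and $\chi^*(G)\le2^D$. So if the expected number of points in each cube is at most $3^{-DK}$, every $\cc$-Lipschitz statistic satisfies \eqref{eq:janson} with $2^D$ in place of $\chi^*(G)$.
\end{ex}

\section{Learning Theory for Rare Graph-Dependent Data}

We now use the two-copy expansion for density estimation. The learner knows $G$, observes independent copies of the whole vector $\X$, and must estimate its law in total variation. Even for binary variables, this model has one parameter for each connected vertex set~\cite{dr}, so its dimension is typically exponential in $n$.

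\subsection{Bounding Total Variation via Local Marginals}

For rare variables, only connected sets of logarithmic size matter. We write $\mu_B$ for the marginal of $\mu$ on $B$.

\begin{tm}\label{tm:tv}
Let the spaces $\Omega_i$ be finite, and let $\mu,\mu'$ be $p$-rare laws with the same dependency graph $G$. Let $k\ge1$ be an integer, and suppose that $\|\mu_B-\mu'_B\|_1\le\gamma$ for every connected set $B$ of at most $(\Delta+1)k$ vertices. Then
\[
\dtv(\mu,\mu')^2\le2n\left((\Delta+1)^{5k}\sqrt\gamma+\big(4e(\Delta+1)^2\sqrt p\big)^k\right).
\]
\end{tm}

The proof exposes the vertices in order. Small clusters in the expansion produce the first term and large clusters the second; see Subsection~\ref{sec:tv}. A related use of cluster expansions, for noisy observations of high-temperature Gibbs distributions, appears in~\cite{zg}.

\subsection{Application: Learning the Joint Distribution}

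\begin{co}\label{co:learn}
Suppose that $|\Omega_i|\le q$ for all $i$ and $p\le(\Delta+1)^{-4}/500$. Let $\mu$ be an unknown $p$-rare law with a known dependency graph $G$, and let $\eta,\delta\in(0,1/2]$. From $(n/\eta)^{C(\Delta,q)}\ln(2/\delta)$ independent samples one can construct a law $\widehat\mu$ such that $\dtv(\widehat\mu,\mu)\le\eta$ with probability at least $1-\delta$.
\end{co}

\begin{re}
Without rarity, exponentially many samples can be necessary even on a tree of degree three. Attach one leaf to each vertex of a path $P$ with $n/2$ vertices, and let $h$ be any Boolean function of the leaf variables. Let $\X$ be uniform on the binary vectors whose parity on $P$ equals $h$. Two nonempty non-adjacent sets cannot cover $P$, so their variables are jointly uniform. The tree is therefore a dependency graph. Learning the law to small constant error means learning $h$ on most of its $2^{n/2}$ inputs, and each sample reveals one value.
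\end{re}

\section{Conclusion and Future Work}

We have shown that, for sufficiently rare variables, Lipschitz functions concentrate as well as sums on every dependency graph, and that local marginals determine the joint law. Three questions remain.
\begin{itemize}
\item What is the best exponent in Theorem~\ref{tm:main}? Theorem~\ref{tm:lower} leaves open that $p\le c/\Delta^2$ suffices for a small constant $c$.
\item Is there a Bernstein-type version, with variance term $O(p\Delta\|\cc\|_2^2)$?
\item Can the sample complexity in Corollary~\ref{co:learn} be attained in polynomial time, or without knowing $G$?
\end{itemize}

\appendix
\section{Omitted Proofs in Section 3}

Let $\mu$ be the law of $\X$, and put
\[
d=\Delta+1\ge2,\qquad \eps=4ed^2\sqrt p.
\]
We write $\mu(x_A)=\P(\X_A=x_A)$, with similar notation for other laws and for conditional probabilities, and $A-u=A\setminus\{u\}$. Distances are taken in $G$. The ball $\Ball(u,r)$ of radius $r$ has at most $d^r$ vertices, and $B^+$ is the set $B$ together with its neighbors. We use the following standard count~\cite[Lemma 2.1]{bckl}: in a graph of maximum degree at most $D$, a vertex lies in at most $(eD)^j$ connected sets of size $j+1$.

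The spaces $\Omega_i$ are finite until Lemma~\ref{lm:mgf}. Probabilities and expectations of functions of $x$ refer to $x\sim\mu$ unless stated otherwise.

\subsection{An Expansion for Two Copies}\label{sec:exp}

Fix $u\in A\subseteq[n]$ and an integer cutoff $s\ge1$. We build a binary tree whose nodes are triples $(F,B,S)$ of subsets of $A$, with root $(\emptyset,\{u\},\emptyset)$. A node is a leaf if $|F|=s$, or if no vertex of $A\setminus(B\cup S)$ has a neighbor in $B$. Otherwise let $w$ be the least such vertex. The two children are obtained by
\begin{itemize}
\item \emph{erasing} $w$: add $w$ to $S$;
\item \emph{flagging} $w$: add $w$ to $F$, and add $(\{w\}^+\cap A)\setminus S$ to $B$.
\end{itemize}
For a leaf $\tau=(F,B,S)$, put $|\tau|=|F|$, $W=B\cup S$ and $O=O_\tau=A\setminus W$. Call $\tau$ \emph{closed} if $|\tau|<s$. The construction has three properties.
\begin{enumerate}
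\item $F$ is an independent set, and $F\cup\{u\}$ is connected in the graph that joins vertices at distance at most two. Distinct leaves have distinct sets $F$. Hence at most $(ed^2)^j$ leaves have $|\tau|=j$, and at most $d^{4k}$ have $|\tau|<k$.
\item $B$ is connected, $|B|\le1+d|\tau|$, $B\subseteq\Ball(u,2|\tau|)$ and $W\subseteq B^+$.
\item If $\tau$ is closed, then $B$ and $O$ are non-adjacent.
\end{enumerate}

For configurations $x,\xi,\xi'$, let $J_w=\one{\xi_w=\xi'_w=x_w}$ and $J_O=\prod_{w\in O}J_w$. At each branching, split $J_w$ into $\one{x_w=0}$ for the erased child and $J_w-\one{x_w=0}$ for the flagged child. This gives
\begin{equation}\label{eq:split}
\prod_{w\in A-u}J_w=\sum_\tau\Phi_\tau J_O,\qquad
\Phi_\tau=\one{x_S=0}\prod_{w\in F}\big(J_w-\one{x_w=0}\big)\prod_{w\in(B\setminus F)-u}J_w .
\end{equation}
The function $\Phi_\tau$ takes values in $\{0,\pm1\}$, depends only on $x_{W-u},\xi_B,\xi'_B$, and is symmetric in $\xi,\xi'$.

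For $F'\subseteq F$, let $\Psi_{F'}(x_{A-u},\xi)$ be the indicator of the following conditions: $\xi_w\ne0$ for all $w\in F'$; $x_S=0$; $x_w\in\{0,\xi_w\}$ for all $w\in F$; and $x_w=\xi_w$ for all $w\in(A-u)\setminus(S\cup F)$. The factor of a flagged vertex vanishes when $\xi_w=\xi'_w=0$. Therefore
\begin{equation}\label{eq:psi}
|\Phi_\tau|J_O\le\sum_{F'\subseteq F}\Psi_{F'}(x,\xi)\Psi_{F\setminus F'}(x,\xi'),
\qquad
\sum_{x_{A-u}}\Psi_{F'}(x,\xi)\le2^{|\tau|}\prod_{w\in F'}\one{\xi_w\ne0}.
\end{equation}

Now let $\pi$ be the law of a pair $(\xi,Y)$, where $\xi$ is a configuration on a superset of $A$ and $Y$ takes finitely many values. Let $\xi'\sim\mu$ be independent of this pair. By \eqref{eq:split},
\begin{equation}\label{eq:det}
\begin{gathered}
\pi(x_A,y)\mu(x_{A-u})-\pi(x_{A-u},y)\mu(x_A)=\sum_\tau T_\tau,\\
T_\tau=\E_{\pi\otimes\mu}\left[\one{Y=y}\big(\one{\xi_u=x_u}-\one{\xi'_u=x_u}\big)\Phi_\tau J_O\right].
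\end{gathered}
\end{equation}
For a closed leaf we have $\mu(\xi'_B,x_O)=\mu(\xi'_B)\mu(x_O)$, and so
\begin{equation}\label{eq:swap}
T_\tau=\mu(x_O)\sum_{\xi_B,\xi'_B}\big[\pi(\xi_B,x_O,y)-\mu(\xi_B)\pi(x_O,y)\big]\,\mu(\xi'_B)\big(\one{\xi_u=x_u}-\one{\xi'_u=x_u}\big)\Phi_\tau .
\end{equation}
The term subtracted in the bracket contributes zero, because its summand changes sign when $\xi_B$ and $\xi'_B$ are exchanged.

For $x$ in the support of $\mu$, define
\[
\ell_A(x,y)=\frac{\pi(x_A,y)}{\mu(x_A)},\qquad
\nabla_{A,u}=|\ell_A-\ell_{A-u}|,\qquad
\rho_\tau(x)=\frac{\E_{\mu\otimes\mu}[\one{\xi_u=x_u}|\Phi_\tau|J_O]}{\mu(x_A)\mu(x_{A-u})}.
\]
For a function $g(x,y)$, write $\|g\|=\sum_y|g(x,y)|$. This is a function of $x$.

\begin{lm}\label{lm:exp}
(i) For $0\le j\le s$, we have $\sum_{|\tau|=j}\E\rho_\tau^{1/2}\le\eps^j$.

(ii) Suppose that $\pi(x_A)\le2\mu(x_A)$ for all $x_A$. Suppose also that for each closed leaf, the bracket in \eqref{eq:swap} is always at most $\theta_\tau\mu(\xi_B)\pi(x_O,y)$ in absolute value. Then
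\[
\nabla_{A,u}\le2\sum_{|\tau|<s}\theta_\tau\rho_\tau\ell_{O_\tau}+\Rem_{A,u},
\qquad\text{where }\Rem_{A,u}\ge0\text{ and }\E\|\Rem_{A,u}\|^{1/2}\le2\eps^s.
\]
\end{lm}
\begin{proof}
By \eqref{eq:psi}, $\rho_\tau$ is at most
\[
\sum_{F'\subseteq F}\frac{\E_{\xi\sim\mu}[\one{\xi_u=x_u}\Psi_{F'}(x,\xi)]}{\mu(x_A)}\cdot\frac{\E_{\xi'\sim\mu}[\Psi_{F\setminus F'}(x,\xi')]}{\mu(x_{A-u})}.
\]
Since $F$ is an independent set, the two factors have expectations at most $2^{|\tau|}p^{|F'|}$ and $2^{|\tau|}p^{|F\setminus F'|}$. Subadditivity of the square root and Cauchy--Schwarz give $\E\rho_\tau^{1/2}\le(4\sqrt p)^{|\tau|}$. Counting leaves proves (i).

For (ii), divide \eqref{eq:det} by $\mu(x_A)\mu(x_{A-u})$. For a closed leaf, independence gives
\begin{equation}\label{eq:rho}
\rho_\tau=\frac{h_\tau(x_W)}{\mu(x_W\mid x_{A\setminus W})\,\mu(x_{W-u}\mid x_{A\setminus W})},\qquad
h_\tau(x_W)=\E_{\mu\otimes\mu}[\one{\xi_u=x_u}|\Phi_\tau|].
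\end{equation}
By \eqref{eq:swap}, $|T_\tau|\le2\theta_\tau h_\tau\mu(x_O)\pi(x_O,y)$, so this leaf contributes at most $2\theta_\tau\rho_\tau\ell_O$. Let $\Rem_{A,u}$ be the sum of the absolute contributions of the other leaves. Summing over $y$ and using $\pi\le2\mu$ on $A$ gives $\|\Rem_{A,u}\|\le4\sum_{|\tau|=s}\rho_\tau$. Now apply (i).
\end{proof}

\subsection{The Coefficients Are Nearly Local}

\begin{lm}\label{lm:markov}
If $k\ge1$ and $u\in A\cap\Ball(u,2k)\subseteq A'\subseteq A$, then
\[
\E\left|\frac{\mu(x_u\mid x_{A'-u})}{\mu(x_u\mid x_{A-u})}-1\right|\le3\eps^k.
\]
\end{lm}
\begin{proof}
Apply Lemma~\ref{lm:exp} to $(A',u)$ with cutoff $k$, taking $\pi$ to be the law of $(\X_{A'},\X_{A\setminus A'})$. A closed leaf has $B^+\subseteq\Ball(u,2k)$, so $B$ and $O\cup(A\setminus A')$ are non-adjacent. We may thus take $\theta_\tau=0$. Then $\|\nabla_{A',u}\|\le\min(2,\|\Rem_{A',u}\|)\le(2\|\Rem_{A',u}\|)^{1/2}$. The expectation in the statement is at most $\E\|\nabla_{A',u}\|\le2\sqrt2\,\eps^k$.
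\end{proof}

For the rest of the proof of Theorem~\ref{tm:main}, fix
\[
N=50000,\qquad K=5N^2,
\]
and assume $p\le d^{-K}$. Then $\eps\le d^{-2N^2}$. Given the cutoff $s$, let
\[
D_{A,u}=\sum_{|\tau|<s}d^{4|\tau|}\rho_\tau .
\]
This is a function of $x_A$ and does not involve $\pi$.

\begin{lm}\label{lm:D}
We have $\E D_{A,u}^{1/2}\le2$. If $1\le k\le s$ and $A'=A\cap\Ball(u,4k)$, then
\[
\P(D_{A,u}>4D_{A',u}+1)\le(d^{12}\eps)^k.
\]
\end{lm}
\begin{proof}
By Lemma~\ref{lm:exp}(i), $\E D_{A,u}^{1/2}\le\sum_j(d^2\eps)^j\le2$. In the same way, Markov's inequality shows that the leaves with $|\tau|\ge k$ contribute more than $1$ to $D_{A,u}$ with probability at most $2(d^2\eps)^k$.

The leaves with $|\tau|<k$ are the same for $A$ and $A'$, and so are their numerators $h_\tau$ in \eqref{eq:rho}. Each has $W\subseteq\Ball(u,2k)$. By the chain rule, $\mu(x_W\mid x_{A'\setminus W})/\mu(x_W\mid x_{A\setminus W})$ is a product of $|W|$ ratios covered by Lemma~\ref{lm:markov}. If the product exceeds $2$, some factor exceeds $1+1/(2|W|)$. This has probability at most $6|W|^2\eps^k\le6d^{4k}\eps^k$. The same argument applies to the second factor of the denominator in \eqref{eq:rho}.

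So, outside an event of probability $12d^{8k}\eps^k$, each of these leaves has a coefficient $\rho_\tau$ for $A$ at most four times its coefficient for $A'$. Finally, $14(d^8\eps)^k\le(d^{12}\eps)^k$.
\end{proof}

\subsection{Approximate Independence Determines Conditional Laws}

\begin{lm}\label{lm:local}
Let $v\in U\subseteq[n]$ and $0<\lambda\le d^{-2000N}$. Let $\pi$ be a law of $(\xi_U,Y)$ with the following properties.
\begin{description}
\item[(H1)] $\pi(x_U)\le2\mu(x_U)$ for all $x_U$.
\item[(H2)] If $r\ge0$ is an integer with $d^r\le\lambda^{-1/10}$, and $B,O\subseteq U$ are non-adjacent with $B\subseteq\Ball(v,r)$, then for all $x,y$,
\[
|\pi(x_B,x_O,y)-\mu(x_B)\pi(x_O,y)|\le\lambda d^{2r}\mu(x_B)\pi(x_O,y).
\]
\end{description}
Define
\[
H_\pi^2=\sum_{x_v}\left(\sqrt{\pi(x_v\mid x_{U-v},y)}-\sqrt{\mu(x_v\mid x_{U-v})}\right)^2.
\]
Then $\E_\pi H_\pi^4\le p^{1/6}\lambda^4$.
\end{lm}
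\begin{proof}
Use the cutoff $s=\lfloor\log_d(1/\lambda)/(2000N)\rfloor\ge1$, and put $Q=d^{Ns}$. Then
\begin{equation}\label{eq:Q}
Q^{-4000}\le\lambda\le Q^{-2000}.
\end{equation}
In particular, (H2) is available for all $r\le121Ns$, which covers every use below. A \emph{pair} means $(A,u)$ with $u\in A\subseteq U$. Write $r_u=\dist(u,v)$. By (H1), $\|\ell_A\|\le2$ for every $A\subseteq U$. If $r_u+2s\le121Ns$, Lemma~\ref{lm:exp} with $\theta_\tau=\lambda d^{2r_u+4|\tau|}$ gives
\begin{equation}\label{eq:weak}
\nabla_{A,u}\le2\lambda d^{2r_u}D_{A,u}\max_{|\tau|<s}\ell_{O_\tau}+\Rem_{A,u}.
\end{equation}
All events below concern $x$ alone, and inequalities between functions of $(x,y)$ hold for every $y$.

\medskip\noindent\textbf{Step 1: erasing a sphere.}
Fix a pair $(A,u)$ with $r_u\le110Ns$. For $1\le r\le10Ns$, let $\Sigma_r=\{z\in A:\dist(u,z)=r\}$ and $O_r=A\setminus\Ball(u,r)$. For $z\in\Sigma_r$, put $A_z=A\setminus\{z'\in\Sigma_r:z'<z\}$. We call $(A_z,z)$ and $(A_z-u,z)$ the \emph{pairs of the sphere} $\Sigma_r$. Once $\Sigma_r$ is removed, the vertices inside it are non-adjacent to $O_r$. By (H2), both $\ell_{A\setminus\Sigma_r}$ and $\ell_{(A\setminus\Sigma_r)-u}$ are within $\lambda d^{2(r_u+r)}\ell_{O_r}$ of $\ell_{O_r}$. Telescoping gives
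\begin{equation}\label{eq:sphere}
\nabla_{A,u}\le2\lambda d^{2(r_u+r)}\ell_{O_r}+\sum_{z\in\Sigma_r}\big(\nabla_{A_z,z}+\nabla_{A_z-u,z}\big).
\end{equation}

These spheres have at most $2Q^{10}$ pairs in total. Let $\mathcal N(A,u)$ consist of all the sets $O_r$ and all the sets $O_\tau$ of closed leaves of these pairs. It has at most $Q^{11}$ members, each obtained from $A$ by deleting vertices of $\Ball(u,11Ns)$. Put
\[
M_{A,u}=\max_{O\in\mathcal N(A,u)}\ell_O,
\]
and let $\overline\Rem_{A,u}$ be the sum of the remainders in \eqref{eq:weak} over all these pairs. Then
\begin{equation}\label{eq:rem}
\E\|\overline\Rem_{A,u}\|^{1/2}\le4Q^{10}\eps^s\le Q^{-N}.
\end{equation}

\medskip\noindent\textbf{Step 2: finding a good sphere.}
We claim that for each $1\le k\le s$, outside an event of probability at most $2d^{-N^2k}$,
\begin{equation}\label{eq:strong}
\nabla_{A,u}\le\lambda d^{2r_u+55Nk}M_{A,u}+\overline\Rem_{A,u}.
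\end{equation}
Consider the spheres of radii $10ik$ for $i\in[N]$. They have at most $2d^{10Nk}$ pairs in total. Call a sphere \emph{bad} if one of its pairs $(A',z)$ has $D_{A'\cap\Ball(z,4k),z}>d^{24Nk}$. By Lemma~\ref{lm:D} and Markov's inequality, each sphere is bad with probability at most $4d^{-2Nk}\le d^{-Nk}$.

Whether the $i$-th sphere is bad depends only on the $x_w$ with $|\dist(u,w)-10ik|\le4k$. These $N$ vertex sets are pairwise non-adjacent, so the $N$ events are mutually independent. All spheres are therefore bad with probability at most $d^{-N^2k}$. Moreover, the comparison in Lemma~\ref{lm:D} fails for one of their pairs with probability at most $2d^{10Nk}(d^{12}\eps)^k\le d^{-N^2k}$.

Outside these two events, there is a radius $r\le10Nk$ such that all pairs of $\Sigma_r$ satisfy $D_{A',z}\le5d^{24Nk}$. Substitute \eqref{eq:weak} into \eqref{eq:sphere} for this radius. The coefficient of $M_{A,u}$ is at most $22\lambda d^{2r_u+3r+24Nk}$, which proves \eqref{eq:strong}.

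\medskip\noindent\textbf{Step 3: replacing $M_{U,v}$ by $\ell_U$.}
For each $O\in\mathcal N(A,u)$, delete the vertices of $A\setminus O$ from $A$ in increasing order. Each deletion defines a pair, consisting of the current set and the vertex about to be deleted. Call all these pairs the \emph{successors} of $(A,u)$. There are at most $Q^{22}$ of them.

Let $\mathcal P_0=\{(U,v)\}$. For $0\le j\le10$, let $\mathcal P_{j+1}$ consist of $\mathcal P_j$ and all successors of its members. Then $|\mathcal P_j|\le Q^{23j}$, and $r_u\le11Nsj$ for $(A,u)\in\mathcal P_j$. Put $\Gamma_j=\sum_{(A,u)\in\mathcal P_j}\nabla_{A,u}$. By induction on $j$, if $(A,u)\in\mathcal P_j$, then every $O\in\mathcal N(A,u)$ is reached from $U$ by deletions that define distinct pairs of $\mathcal P_{j+1}$. Hence
\begin{equation}\label{eq:M}
M_{A,u}\le\ell_U+\Gamma_{j+1}\qquad\text{for }(A,u)\in\mathcal P_j,\ j\le10.
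\end{equation}

Let $\mathcal G$ be the event that every pair in $\mathcal P_{10}$ satisfies \eqref{eq:strong} with $k=s$ and has $\|\overline\Rem_{A,u}\|\le Q^{-N}$. By Step 2, \eqref{eq:rem} and \eqref{eq:Q},
\[
\P(\mathcal G^c)\le Q^{230}\big(2Q^{-N}+Q^{-N/2}\big)\le\lambda^5.
\]
On $\mathcal G$, the sum $\Rem$ of the $\overline\Rem_{A,u}$ over $\mathcal P_{10}$ has $\|\Rem\|\le\lambda^5$. Summing \eqref{eq:strong} over $\mathcal P_j$ and using \eqref{eq:M}, we obtain on $\mathcal G$
\[
\Gamma_j\le\kappa(\ell_U+\Gamma_{j+1})+\Rem\quad(1\le j\le10),\qquad
\kappa=\lambda Q^{230+220+55}\le\lambda^{2/3}\le\tfrac12 .
\]
Thus $\Gamma_1\le\ell_U+\kappa^{10}\Gamma_{11}+2\Rem$. Also $\kappa^{10}\|\Gamma_{11}\|\le4\lambda^{20/3}Q^{253}\le\lambda^5$. By \eqref{eq:M} with $j=0$, on $\mathcal G$ we have
\[
M_{U,v}\le2\ell_U+\mathcal E,\qquad\text{where }\mathcal E\ge0\text{ and }\|\mathcal E\|\le3\lambda^5.
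\]

For $x\in\mathcal G$, let $k(x)$ be the least $k\ge1$ for which \eqref{eq:strong} holds for $(U,v)$, and put $Z=d^{55Nk(x)}$. Then $\lambda Z\le\lambda Q^{55}\le1$. By Step 2,
\[
\E[Z^5\mathbf 1_{\mathcal G}]\le\sum_{k\ge1}2d^{275Nk-N^2(k-1)}\le4d^{275N}.
\]
We conclude that on $\mathcal G$,
\begin{equation}\label{eq:final}
\nabla_{U,v}\le2\lambda Z\ell_U+\mathcal E',\qquad\text{where }\mathcal E'\ge0\text{ and }\|\mathcal E'\|\le4\lambda^5.
\end{equation}

\medskip\noindent\textbf{Step 4: the Hellinger distance.}
Let $\widetilde\pi(x_U,y)=\pi(x_{U-v},y)\mu(x_v\mid x_{U-v})$. Then $\pi=\mu(x_U)\ell_U$ and $\widetilde\pi=\mu(x_U)\ell_{U-v}$. Put $\sigma=\pi+\widetilde\pi$ and, on its support, $\phi=|\pi-\widetilde\pi|/\sigma\le1$. The $x_U$-marginal of $\sigma$ is at most $4\mu$. On $\mathcal G$, \eqref{eq:final} gives $\phi\le2\lambda Z+\min\{1,\mathcal E'/(\ell_U+\ell_{U-v})\}$, and therefore
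\[
\phi^5\le512\lambda^5Z^5+\frac{16\,\mathcal E'}{\ell_U+\ell_{U-v}}.
\]
Summing over $(x_U,y)$, and using $\phi\le1$ outside $\mathcal G$,
\[
\sum\sigma\phi^5\le(8192\,d^{275N}+64+4)\lambda^5\le\omega^5,\qquad\omega=d^{56N}\lambda .
\]
The laws $\pi$ and $\widetilde\pi$ agree once $x_v$ is summed out. With H\"older's inequality, this yields
\[
\sum\sigma\phi\le2\sum_{x_v\ne0}\sigma\phi\le2(4p)^{4/5}\omega,
\qquad
\sum\sigma\phi^4\le\Big(\sum\sigma\phi\Big)^{1/4}\Big(\sum\sigma\phi^5\Big)^{3/4}\le2p^{1/5}\omega^4.
\]
Finally, $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ and Cauchy--Schwarz in $x_v$ give
\[
\E_\pi H_\pi^4\le2\sum\sigma\phi^4\le4p^{1/5}d^{224N}\lambda^4\le p^{1/6}\lambda^4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{tm:main}}\label{sec:main}

Put $c_0=d^{-2000N-4}$ and $c(B)=\sum_{i\in B}c_i$. For a second law $\nu$, the Hellinger affinity on $A$ is $\beta(A)=\sum_{x_A}\sqrt{\mu(x_A)\nu(x_A)}$. It satisfies $\beta(\emptyset)=1$ and
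\begin{equation}\label{eq:chain}
\beta(A-v)-\beta(A)=\frac12\sum_{x_{A-v}}\sqrt{\mu(x_{A-v})\nu(x_{A-v})}\sum_{x_v}\left(\sqrt{\mu(x_v\mid x_{A-v})}-\sqrt{\nu(x_v\mid x_{A-v})}\right)^2.
\end{equation}

\begin{lm}\label{lm:affinity}
Suppose that $\|\cc\|_\infty\le c_0$ and that, for all non-adjacent $B,O$ and all $x$,
\begin{equation}\label{eq:tilt}
e^{-2c(B^+)}\mu(x_B)\nu(x_O)\le\nu(x_B,x_O)\le e^{2c(B^+)}\mu(x_B)\nu(x_O).
\end{equation}
Then $\beta([n])\ge\exp(-p^{1/13}\|\cc\|_2^2)$.
\end{lm}
\begin{proof}
By continuity we may assume that all $c_i$ are positive. Let $\lambda_v=d^4\max_uc_ud^{-\dist(u,v)}$. Then
\[
0<\lambda_v\le d^{-2000N},\qquad\lambda_u\le\lambda_vd^{\dist(u,v)},\qquad\sum_v\lambda_v^2\le2d^8\|\cc\|_2^2.
\]
If $B\subseteq\Ball(v,r)$, then $c(B^+)\le\lambda_vd^{2r}/4$. So the relative error in \eqref{eq:tilt} is at most $\lambda_vd^{2r}$ whenever this quantity is at most one.

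Fix $v\in A\subseteq[n]$, and let $R$ be the least integer with $d^R>\lambda_v^{-1/10}$. Put $U=A\cap\Ball(v,R)$ and $W=A\cap\Ball(v,R+1)$. Let $\pi$ be either $\mu$ or $\nu$, conditioned on a value $x_{A\setminus W}$ that has positive probability under both. Let $Y$ be the configuration on $W\setminus U$.

Both $\mu$ and $\nu$ satisfy \eqref{eq:tilt}. Applying it to $U$ and $A\setminus W$ gives (H1), because $\lambda_vd^{2R}\le1$. In (H2) we have $r<R$, so $B$ and $O\cup(A\setminus U)$ are non-adjacent, and \eqref{eq:tilt} gives (H2) with $\lambda=\lambda_v$. Lemma~\ref{lm:local} thus applies to both conditioned laws, with the same reference kernel $\mu(x_v\mid x_{U-v})$. Denote the two distances by $H_\mu$ and $H_\nu$.

The inner sum in \eqref{eq:chain} is at most $2H_\mu^2+2H_\nu^2$. Cauchy--Schwarz in $x_{W-v}$, followed by summation over $x_{A\setminus W}$, gives
\begin{equation}\label{eq:step}
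\beta(A-v)-\beta(A)\le\tfrac12\eta_v\,\beta(A\setminus W),\qquad\eta_v=4p^{1/12}\lambda_v^2.
\end{equation}

We prove $\beta(A)\ge(1-\eta_v)\beta(A-v)$ for all $v\in A$ by induction on $|A|$. We have $\sum_{u\in W}\eta_u\le d^{3(R+1)}\lambda_v^2\le1/2$. Deleting the vertices of $W-v$ one at a time, the induction hypothesis gives $\beta(A-v)\ge\beta(A\setminus W)/2$. Now \eqref{eq:step} completes the induction. Hence
\[
-\ln\beta([n])\le2\sum_v\eta_v\le16d^8p^{1/12}\|\cc\|_2^2\le p^{1/13}\|\cc\|_2^2.\qedhere
\]
\end{proof}

From here on, the $\Omega_i$ are arbitrary Polish spaces.

\begin{lm}\label{lm:mgf}
If $f$ is $\cc$-Lipschitz and $\|\cc\|_\infty\le c_0$, then $\ln\E e^{f-\E f}\le4p^{1/13}\|\cc\|_2^2$.
\end{lm}
\begin{proof}
Let $\nu$ have density $L=e^f/\E e^f$ with respect to $\mu$. Given non-adjacent $B,O$, let $g$ be $f$ with the coordinates in $B^+$ set to $0$. Then $|f-g|\le c(B^+)$, and $(g(\X),\X_O)$ is independent of $\X_B$ under $\mu$. For events $E_1$ and $E_2$ determined by $\X_B$ and $\X_O$ respectively, both $\nu(E_1\cap E_2)$ and $\mu(E_1)\nu(E_2)$ are therefore within a factor $e^{c(B^+)}$ of $\mu(E_1)\E[e^g\mathbf 1_{E_2}]/\E e^f$. This is \eqref{eq:tilt} for events.

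Choose successively finer finite partitions of each $\Omega_i$ that generate its Borel sets and have $\{0\}$ as a cell. The discretized vectors are $p$-rare and have dependency graph $G$, so Lemma~\ref{lm:affinity} applies to them. Their affinities are $\E\sqrt{\E[L\mid\mathcal F_j]}$, where $\mathcal F_j$ is generated by the $j$-th discretization. As $L$ is bounded, these converge to $\E\sqrt L$ by martingale convergence. Hence $\E\sqrt L\ge\exp(-p^{1/13}\|\cc\|_2^2)$.

Put $\psi(z)=\ln\E e^{z(f-\E f)}$. Applying the last bound to $zf$ for $0<z\le1$ gives
\[
\psi(z)-2\psi(z/2)\le2p^{1/13}z^2\|\cc\|_2^2.
\]
Take $z=2^{-j}$, multiply by $2^j$, and sum over $j\ge0$. Since $2^j\psi(2^{-j})\to\psi'(0)=0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Let $\cc$ be arbitrary, and write $\chi=\chi^*(G)$. Put $I=\{i:2c_i>c_0\}$ and $V=\sum_{i\in I}c_i\one{X_i\ne0}$. Let $g$ be $f$ with the coordinates in $I$ set to $0$. Then $|f-g|\le V$, so $f-\E f\le g-\E g+V+\E V$. Cauchy--Schwarz, Lemma~\ref{lm:mgf} for $2g$, and the bound $\E V\le\frac12\ln\E e^{2V}$ give
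\[
\ln\E e^{f-\E f}\le8p^{1/13}\|\cc\|_2^2+\ln\E e^{2V}.
\]
As in~\cite{janson}, H\"older's inequality over an optimal fractional coloring yields
\[
\ln\E e^{2V}\le\frac1\chi\sum_{i\in I}\ln\big(1-p+pe^{2\chi c_i}\big).
\]
For $z\ge c_0$ we have $\ln(1-p+pe^z)\le2z^2/\ln(1/p)$. Indeed, the left side is at most $z$, which suffices when $z\ge\frac12\ln(1/p)$. For smaller $z$ it is at most $\sqrt p\le p^{1/4}c_0^2\le2z^2/\ln(1/p)$. Since $8p^{1/13}\le1/\ln(1/p)$, we obtain
\[
\ln\E e^{f-\E f}\le\frac{9\chi\|\cc\|_2^2}{\ln(1/p)}.
\]
Apply this to $zf$ with $z=t\ln(1/p)/(18\chi\|\cc\|_2^2)$ and use Markov's inequality. The last assertion of the theorem holds because $\ln(1/p)\ge72$.
\end{proof}

\subsection{Proof of Theorem~\ref{tm:lower}}\label{sec:lower}

\begin{proof}
To \emph{share} a binary vector among a set of vertices means to give them fresh uniformly random binary vectors, conditioned to have that vector as their sum modulo $2$. Any proper subset of the shares is uniform and independent of the shared vector.

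Let $G_0$ be a cubic graph on $h$ vertices as in Example~\ref{ex:exp}. Call a vertex set of $G_0$ \emph{large} if it is connected and has more than $h/2$ vertices. Draw a uniform bit $\zeta$ and share it separately among each large set. Let $Y_a$ be the list of all shares held by the vertex $a$.

We claim that $G_0$ is a dependency graph of $(Y_a)$. Let $I,J$ be non-adjacent with $|J|\le|I|$, so that $|J|\le h/2$. A large set meeting $J$ is connected and is not contained in $J$, so it has a vertex outside $I\cup J$. Its shares on $I\cup J$ are thus uniform, and independent of $\zeta$ and of all other sharings. Hence $Y_J$ is independent of $Y_I$.

Put $q=\lfloor\Delta/5\rfloor$. To form $G$, place $q^2$ disjoint cliques of size $q$ over each vertex of $G_0$, so that $n=hq^3$. Join two cliques by one edge whenever they lie over equal or adjacent vertices. A clique needs fewer than $4q^2$ such edges. We spread their endpoints evenly over its vertices, so all degrees are below $5q\le\Delta$.

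Activate each clique independently with probability $p=\ln(8/\alpha)/q^2$, which is less than one for large $\Delta$. In an active clique over $a$, the variables $X_i$ are shares of $Y_a$. In an inactive clique they equal a separate symbol $0$. The vector $\X$ is $p$-rare.

Let $I,J$ be non-adjacent in $G$. No clique meets both, so $\X_I$ and $\X_J$ are conditionally independent given $(Y_a)$. The conditional law of $\X_I$ depends only on $Y_{\bar I}$, where $\bar I$ is the set of $a$ such that $I$ contains a whole clique over $a$. The same holds for $J$. The sets $\bar I$ and $\bar J$ are non-adjacent in $G_0$, so $\X_I$ and $\X_J$ are independent. Thus $G$ is a dependency graph of $\X$.

Call $a$ \emph{vacant} if no clique over it is active. These events are independent, and each has probability at most $\alpha/8$. For $b\in\{0,1\}$, let $E_b$ be the set of values of $\X$ that are possible when $\zeta=b$ and have at most $\alpha h/4$ vacant vertices. For large $h$, both sets have probability at least $1/3$.

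Suppose that $x\in E_0$ and $x'\in E_1$ differ in at most $\alpha h/2$ coordinates. Then they determine the same $Y_a$ for all but at most $\alpha h$ vertices $a$. The remaining vertices contain a large set, whose shares determine $\zeta$. This is a contradiction.

Let $f(x)$ be the smaller of $\alpha h/2$ and the Hamming distance from $x$ to $E_0$. It is $(1,\dots,1)$-Lipschitz, vanishes on $E_0$, and equals $\alpha h/2$ on $E_1$. So $\E f\le\alpha h/3$, and $f-\E f\ge\alpha h/6=\alpha n/(6q^3)$ on $E_1$.
\end{proof}

\section{Omitted Proofs in Section 4}

\subsection{Proof of Theorem~\ref{tm:tv}}\label{sec:tv}

\begin{proof}
We use Subsection~\ref{sec:exp}, which requires no bound on $p$, with $\pi=\mu'$, constant $Y$, cutoff $k$ and $A=[u]$. Let $\beta$ be the affinity of $\mu$ and $\mu'$. Half the inner sum in \eqref{eq:chain} is at most the total variation distance between the two conditional laws, and hence at most its square root. So \eqref{eq:det} gives
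\[
\beta(A-u)-\beta(A)\le\sum_\tau\sum_{x_{A-u}}\Big(\frac12\sum_{x_u}|T_\tau|\Big)^{1/2}.
\]

If $|\tau|=k$, we use $\frac12\sum_{x_u}|T_\tau|\le\E_{\mu'\otimes\mu}[|\Phi_\tau|J_O]$. By \eqref{eq:psi} and Cauchy--Schwarz in $x_{A-u}$, the leaf contributes at most $(4\sqrt p)^k$. These leaves contribute at most $\eps^k$ in total.

If $\tau$ is closed, the bracket in \eqref{eq:swap} equals $(\mu'(\xi_B)-\mu(\xi_B))\mu'(x_O)$. Here $B$ is connected and $|B|\le dk$, so the measure $m=|\mu'_B-\mu_B|\otimes\mu'_O$ has mass at most $\gamma$. Since $|\Phi_\tau|J_O\le\Psi_\emptyset(x,\xi)\Psi_\emptyset(x,\xi')$,
\[
\frac12\sum_{x_u}|T_\tau|\le\int\Psi_\emptyset(x,\xi)\,dm(\xi)\int\Psi_\emptyset(x,\xi')\,d\mu(\xi').
\]
By \eqref{eq:psi} and Cauchy--Schwarz, the leaf contributes at most $2^{|\tau|}\sqrt\gamma$. The closed leaves contribute at most $d^{5k}\sqrt\gamma$ in total.

Summing over $u\in[n]$ gives $1-\beta([n])\le n(d^{5k}\sqrt\gamma+\eps^k)$. The theorem follows from the standard bound $\dtv^2\le1-\beta^2\le2(1-\beta)$.
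\end{proof}

\subsection{Proof of Corollary~\ref{co:learn}}

\begin{proof}
The hypothesis on $p$ gives $\eps\le1/2$. Take
\[
k=\lceil\log_2(4n/\eta^2)\rceil,\qquad\gamma=\left(\frac{\eta^2}{4nd^{5k}}\right)^2.
\]
There are at most $n(ed)^{dk}$ connected sets of at most $dk$ vertices, and each has at most $q^{dk}$ configurations. These numbers and $1/\gamma$ are bounded by powers of $n/\eta$ whose exponents depend only on $\Delta$ and $q$. By Hoeffding's inequality and a union bound, the stated number of samples ensures that, with probability at least $1-\delta$, all empirical marginals on these sets are within $\gamma/2$ of the true ones in $\ell_1$.

Let $\widehat\mu$ be any $p$-rare law with dependency graph $G$ whose marginals on these sets are within $\gamma/2$ of the empirical ones. On the above event such a law exists, since $\mu$ is one. Theorem~\ref{tm:tv} then gives $\dtv(\widehat\mu,\mu)\le\eta$.
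\end{proof}

\end{document}
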